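# Log-amplitude neural quantum states with polynomial activations: fidelity bounds and a depth dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walsh complexity limits shallow networks that output the coefficients of a wavefunction, but it gives no overlap bound when the output is $\log\psi$. We prove such bounds for degree-$p$ polynomial activations, with arbitrary width and weights. For each $0<\varepsilon<\frac12$, an explicit stabilizer state of bond dimension 2 has vanishing fidelity with every network of depth at most $(\frac12-\varepsilon)\log_pN$. Among stabilizer states the constant $\frac12$ is optimal, and exponentially small optimal fidelity is impossible beyond depth $\log_p\log N+O(1)$. Every fixed normal matrix product tensor obeys a dichotomy: either depth $\log_p\log N+O(1)$ suffices for all boundary conditions, or some boundary condition requires depth at least $(\frac12-o(1))\log_pN$ for fidelity near one. The second case contains all such tensors in the nontrivial $\mathbb Z_2\times\mathbb Z_2$ phase, in a basis that diagonalizes the symmetry. With polynomial bond dimension, the obstruction can hold in all local bases at once.

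---

Which $N$-qubit states can a shallow neural quantum state (NQS) approximate? Wang [1] studied networks whose output is the coefficient itself. With a degree-$p$ activation, polynomially bounded parameters and depth $D\le(1-\varepsilon)\log_pN$, the output has Walsh complexity $\exp(o(N))$. Its overlap with a product of controlled-$Z$ dimers is then exponentially small.

Many NQS output $\log\psi$ instead. Ref. [1] notes that its theorem, applied to the phase channel, restricts only exact representation. A fidelity bound needs another argument, because the logarithm may be badly wrong on configurations of small total weight.

Related work leaves this question open. Paul et al. [2] prove depth lower bounds for direct coefficient models, and relate low-degree logarithms to restricted Boltzmann machines of bounded connectivity. Refs. [3,4] give sufficient conditions for quasi-local representations, based on decaying conditional correlations. Ref. [5] treats the hardness of learning globally constrained distributions. We know of no earlier polynomial lower bound on the degree of $\log\psi$, at constant fidelity, for a short-range entangled state.

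We show that the obstruction of Ref. [1] survives in log space at half the depth, and that this factor is exact for stabilizer states. We then determine which normal matrix product tensors are obstructed.

*Log-amplitude networks and two examples—* We use the architecture of Ref. [1], with inputs $\sigma\in\{\pm1\}^N$, $D-1$ hidden layers, and a polynomial activation $\eta$ of fixed degree $p\ge2$. Two real readouts form a complex output $g$, and the state is proportional to $e^g$. Whatever the width and weights, $\deg g\le p^{D-1}$. For normalized $\psi$ and $d\ge1$, define

$$F_d(\psi)=\sup_{\deg g\le d}\frac{\big|\sum_\sigma\psi(\sigma)^*e^{g(\sigma)}\big|^2}{\sum_\sigma|e^{g(\sigma)}|^2}.\tag{1}$$

We have $F_d(\psi)\le F_d(|\psi|)$. All our obstructions bound the latter quantity, so they hold even if the phase is supplied for free.

Conversely, if $a_p$ is the leading coefficient of $\eta$, then

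$$t_1\cdots t_p=\frac1{a_p\,p!\,2^p}\sum_{e\in\{\pm1\}^p}e_1\cdots e_p\;\eta\Big(\sum_ie_it_i\Big).\tag{2}$$

A sum of $\mathrm{poly}(N)$ products of at most $d\le\mathrm{poly}(N)$ affine forms therefore has a network of polynomial width and depth $\log_pd+O(1)$.

The dimer state of Ref. [1] is easy in this model. With $x_i=(1-\sigma_i)/2$, it has $g=i\pi\sum_jx_{2j-1}x_{2j}$.

Our hard example lengthens the dimers. Take $r$ open chains of $2k-1$ qubits in the state $|+\rangle$. Apply controlled-$Z$ gates along each chain, then a Hadamard gate to every qubit. The resulting stabilizer state $\psi_{r,k}$ has bond dimension 2. The only nontrivial diagonal stabilizer of chain $c$ is the product $\chi_c$ of its $k$ odd-site spins. Hence $f\equiv2^{N/2}\psi_{r,k}$ satisfies

$$|f|=2^{r/2}\prod_{c=1}^r\frac{1+\chi_c}{2}.\tag{3}$$

*Fidelity in the tame regime—* Let $B_1,\dots,B_k$ be disjoint blocks of sites. Call a probability distribution $\lambda$ on the cube a *reference* if the blocks are independent given the remaining spins. Let $E_b$ be conditional expectation given all spins outside $B_b$. Write $\|\cdot\|_\lambda$ for the $L^2(\lambda)$ norm and $\|\cdot\|_2$ for the Euclidean norm.

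**Theorem 1 (resampling bound).** For every reference $\lambda$ and every function $a\ge0$,

$$\sqrt{F_d(|\psi|)}\le\frac1k\sum_{b=1}^k\|E_ba\|_\lambda+2\|a\|_\infty\Big(\frac{d^2}{k}\Big)^{1/4}+\big\||\psi|-a\sqrt\lambda\big\|_2.\tag{4}$$

All proofs are in the appendices. The main outside input is the asymptotic Gotsman–Linial bound on polynomial threshold functions [6,7], stated and proved in Appendix A.

To express (4) in Walsh terms, take $\lambda$ uniform and $a=|f|=2^{N/2}|\psi|$. Assign each site to a random block, as in Peres's argument [8]. Since $E_b$ removes the Walsh modes that meet $B_b$, Jensen's inequality gives, for every $k$,

$$\sqrt{F_d(|\psi|)}\le\Big[\sum_S(1-\tfrac1k)^{|S|}\,\widehat{|f|}(S)^2\Big]^{1/2}+2\|f\|_\infty\Big(\frac{d^2}k\Big)^{1/4}.$$

For bounded $f$, the network thus captures only the Walsh weight of the modulus up to levels of order $d^2$.

For $\psi_{r,k}$, let $B_b$ contain the $b$th odd site of every chain. Then $E_b|f|=2^{-r/2}$, so

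$$\sqrt{F_d(|\psi_{r,k}|)}\le2^{-r/2}+2^{1+r/2}(d^2/k)^{1/4}.$$

Choose $r=\lceil\frac\varepsilon2\log_2N\rceil$ and $k=\lfloor N/2r\rfloor$, and put unused qubits in $|+\rangle$.

**Corollary 1.** Fix $0<\varepsilon<\frac12$. Every network of depth $D\le(\frac12-\varepsilon)\log_pN$ has fidelity $O(N^{-\varepsilon/2}\sqrt{\log N})$ with this state.

For parity constraints, the correlation bound of Aspnes et al. [9] could replace Appendix A. Theorems 3 and 4 use the full sensitivity bound.

The corollary extends to the analytic activations of Ref. [1]. The norm $\sum_S2^{|S|}|\widehat g(S)|$ is submultiplicative, so the majorant recursion of that paper bounds it when started from $R_1=2$. Suppose the resulting bound $G$ satisfies $\log G\le N^{1/2-\varepsilon}$. Truncation at degree $\lceil\log_2G\rceil$ changes $\mathrm{Re}\,g$ by at most 1, which costs a factor of at most $e^4$ in the fidelity bound.

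*Matching constructions—* Within stabilizer states, the coefficient $\frac12$ cannot be raised, and the decay cannot be made exponential.

**Theorem 2 (stabilizer states).** Every $N$-qubit stabilizer state satisfies:

(a) $F_d\ge1-\delta$ for $d\ge\sqrt{2N\ln(2N/\delta)}+2$ and $0<\delta<1$;

(b) $F_d\ge N^{-O(\log N)}$ for $d\ge2\lfloor\log_2N\rfloor+2$.

Networks of polynomial width attain these fidelities up to $e^{-\Omega(N)}$. Their depth is $\frac12\log_pN+O(\log\log N)$ in (a) with $\delta=1/N$, and $\log_p\log N+O(1)$ in (b).

Part (a) adapts interpolation on the central Hamming layers [9]. Part (b) uses modulus amplification [10]. Together with Corollary 1, part (a) shows that the worst-case depth needed for any fixed fidelity in $(0,1)$ with a stabilizer state is $(\frac12+o(1))\log_pN$.

*A dichotomy for gapped chains—* Fix a unit cell of $m$ qubits with configurations $s\in\Sigma=\{\pm1\}^m$, and a normal tensor of $\kappa\times\kappa$ matrices $A^s$. We use its standard gauge [11]. The transfer map $\mathcal E(Y)=\sum_sA^sYA^{s\dagger}$ then obeys

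$$\mathcal E(\mathbb 1)=\mathbb 1,\qquad\|\mathcal E^\ell(Y)-\mathrm{tr}(\rho Y)\mathbb 1\|\le Ce^{-c\ell}\|Y\|,\tag{5}$$

where $\rho$ is a positive definite density matrix. Constants in this section and in Appendices D and E may depend on $A$.

For a word $x=s_1\cdots s_n$, put $A_x=A^{s_1}\cdots A^{s_n}$. Each boundary matrix $X\ne0$ defines, for large $N=mn$, a normalized state $\psi_X(x)\propto\mathrm{tr}(XA_x)$. These are the ground states of the open-chain parent Hamiltonian. With $\tau_1\ge\tau_2$ the two largest singular values ($\tau_2=0$ if $\kappa=1$), set

$$\gamma_n=\sum_{x\in\Sigma^n}\tau_1(A_x)\,\tau_2(A_x).$$

This quantity, familiar from the purification of quantum trajectories [12], measures the entanglement left between two bonds after the $n$ cells between them are measured.

**Theorem 3 (dichotomy).** Exactly one of the following holds.

(i) $\gamma_n<1$ for some $n\ge1$. Then, for large $N$, every $X$ has $F_d(\psi_X)\ge1-1/N$ with $d=O(\log N)$. Polynomial width and depth $\log_p\log N+O(1)$ suffice.

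(ii) $\gamma_n\ge1$ for all $n\ge1$. Then there are $c_0,\delta>0$ such that, at every large $N=mn$, some $X$ has $F_d(|\psi_X|)\le1-\delta$ for all $d\le c_0\sqrt{N/\log N}$.

For the Born distribution, the easy case (i) is essentially known [3]; see also [4]. Case (ii) is a converse that allows arbitrary nonlocal couplings. In particular, the worst-case degree for one fixed tensor cannot grow like $N^{1/4}$.

Now suppose the tensor lies in the nontrivial phase of an on-site $\mathbb Z_2\times\mathbb Z_2$ symmetry that is diagonal in the computational basis. Then there are unitaries $V,V'$ with [11,13]

$$VV'=-V'V,\qquad VA^sV^\dagger=\pm A^s,\qquad V'A^sV'^\dagger=\pm A^s,\tag{6}$$

where the signs depend on $s$.

**Corollary 2.** A normal tensor satisfying (6) is in case (ii). Its ring state, $X=\mathbb 1$, has $F_d(|\psi_{\mathbb 1}|)\le\frac14+o(1)$ whenever $d=o(\sqrt{N/\log N})$.

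Examples are the cluster ring in the $X$ basis and the AKLT ring in the Cartesian basis, with each spin encoded in two qubits. The constant is attained. An even cluster ring has two parity checks and a quadratic phase, and that phase alone gives fidelity $\frac14$.

*Removing the basis dependence—* Hadamard gates make the cluster chains easy. At larger bond dimension there are states for which no local rotation helps.

**Theorem 4 (all local bases).** Fix $0<\varepsilon<\frac12$. For large $N$ there is a matrix product state $\psi$ of bond dimension $\mathrm{poly}(N)$ such that $F_d(|U\psi|)\le N^{-\Omega(\varepsilon)}$ for all $d\le N^{1/2-\varepsilon}$ and all products $U$ of single-qubit unitaries.

*Discussion—* In log space the Walsh-flat sign pattern of the dimers costs nothing. What obstructs a shallow network is a modulus that responds nonlocally to local resampling. For normal tensors this happens, for some boundary condition, exactly when measuring the bulk leaves the ends entangled.

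Three limits remain. Our obstructions see only the modulus, so they say nothing about equal-weight states with difficult phases. In case (ii) we have a matching upper bound only for stabilizer states. Finally, some restriction on the activation or its weights is necessary, since high-gain $\tanh$ units compute parity in one hidden layer.

## Appendix A: Lemma: Sensitivity of polynomial level sets

**Lemma A.** Let $P$ be a real polynomial of degree at most $d$ on $\{\pm1\}^k$. The fraction $\varphi$ of edges with exactly one endpoint in $\{P>0\}$ is at most $8d/\sqrt k$.

Neither the lemma nor its proof is ours. We recall both from Ref. [7] and give the argument in full, so that nothing depends on that citation.

*Proof.* After subtracting a small positive constant, assume $P$ has no zeros. Let $V_j=\{\sqrt{|P|}\,q:\deg q\le j\}$. Let $\Pi_j$ be the orthogonal projector onto $V_j\ominus V_{j-1}$, which has rank $\binom kj$. Put $M=\sum_j(j-k/2)\Pi_j$, and let

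$$m_t=2^{-k}\sum_{\mathrm{dist}(y,y')=t}M_{yy'}^2.$$

Then $\sum_tm_t=2^{-k}\,\mathrm{tr}M^2=k/4$.

*(1) Weight on edges.* Multiplication by $y_b$ is a symmetric operator $Z_b$ mapping $V_j$ into $V_{j+1}$. Hence $\Pi_iZ_b\Pi_j=0$ for $|i-j|\ge2$, and

$$[M,Z_b]=\tfrac1{2i}\big(e^{i\pi M/2}Z_be^{-i\pi M/2}-e^{-i\pi M/2}Z_be^{i\pi M/2}\big).$$

This commutator has norm at most 1 and entries $M_{yy'}(y'_b-y_b)$. Thus $|M_{yy'}|\le\frac12$ for $y\ne y'$. Summing squared Frobenius norms over $b$ gives $\sum_tt\,m_t\le k/4$. Consequently

$$2m_0+m_1\ge\sum_t(2-t)m_t\ge k/4.$$

Let $m_*$ be the part of $m_1$ on edges where $P$ changes sign. Since $m_1\le m_*+(1-\varphi)k/4$, we obtain $\varphi k/4\le2m_0+m_*$.

*(2) An anticommutator.* Let $H$ multiply by $h(y)=\mathrm{sgn}P(y)\prod_by_b$. Full parity is orthogonal to polynomials of degree below $k$, so $\Pi_iH\Pi_j=0$ when $i+j<k-d$.

Draw $(i,j)$ with probability $2^{-k}\|\Pi_iH\Pi_j\|_F^2$. Both marginals are binomial because $H$ is orthogonal. Therefore $\alpha=i-k/2$ and $\beta=k/2-j$ have the same law, and $\alpha-\beta\ge-d$.

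The variable $\Delta=\alpha|\alpha|-\beta|\beta|$ has mean zero and the sign of $\alpha-\beta$. It satisfies

$$\tfrac12(\alpha-\beta)^2\le|\Delta|\le|\alpha-\beta|(|\alpha|+|\beta|).$$

Writing $\Delta_-$ for its negative part,

$$2^{-k}\|MH+HM\|_F^2=\mathbb E(\alpha-\beta)^2\le4\,\mathbb E\Delta_-\le4d\,\mathbb E(|\alpha|+|\beta|)\le4d\sqrt k.$$

The anticommutator has entries $M_{yy'}(h(y)+h(y'))$. We have $h(y)=h(y')$ on the diagonal and on edges where $P$ changes sign. Hence $m_0+m_*\le d\sqrt k$, and step (1) gives $\varphi\le8d/\sqrt k$. $\square$

## Appendix B: Theorem: The resampling bound

*Proof of Theorem 1.* Let $\nu\propto e^{2\mathrm{Re}\,g}$ be the Born distribution of the ansatz. On the support of $\lambda$ put $u=\sqrt{\nu/\lambda}$, so that $\|u\|_\lambda\le1$. By Cauchy–Schwarz,

$$\sum_\sigma|\psi|\sqrt\nu\le\mathbb E_\lambda[au]+\big\||\psi|-a\sqrt\lambda\big\|_2.$$

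Sample the spins outside the blocks, and then two conditionally independent copies of each block. For $y\in\{\pm1\}^k$, let $\sigma(y)$ use copy $y_b$ in block $b$. Each spin of $\sigma(y)$ is constant or equals $\pm y_b$. Also, $\ln\lambda(\sigma(y))$ is affine in $y$ by conditional independence. So $\ln u(\sigma(y))$ has degree at most $d$.

Let $b$ be uniform, let $\sigma\sim\lambda$, and let $\sigma'$ be obtained by resampling block $b$. This pair has the law of a random edge of the random cube just built. By Lemma A, exactly one of $u(\sigma),u(\sigma')$ exceeds a given $t>0$ with probability at most $\omega=8d/\sqrt k$. That probability is also at most $2\lambda(u>t)$. Integrating over $t$, for any $t_0>0$,

$$\frac1k\sum_b\mathbb E_\lambda|u-E_bu|\le\mathbb E|u(\sigma)-u(\sigma')|\le\omega t_0+2\,\mathbb E_\lambda(u-t_0)_+\le\omega t_0+\frac1{2t_0}.$$

The last step uses $(u-t_0)_+\le u^2/4t_0$. The minimum over $t_0$ is $\sqrt{2\omega}=4(d^2/k)^{1/4}$.

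Finally, $u-E_bu$ has mean zero and $0\le a\le\|a\|_\infty$, so

$$\mathbb E_\lambda[au]=\mathbb E_\lambda[(E_ba)u]+\mathbb E_\lambda[a(u-E_bu)]\le\|E_ba\|_\lambda+\tfrac12\|a\|_\infty\mathbb E_\lambda|u-E_bu|.$$

Averaging over $b$ proves (4). $\square$

## Appendix C: Theorem: Constructions for stabilizer states

*Proof of Theorem 2.* A stabilizer state is proportional to $e^{i\theta(x)}1_{\mathcal C}(x)$, where $\theta$ is a real quadratic polynomial and $\mathcal C\subseteq\mathbb F_2^N$ is an affine subspace [14]. Write $\mathcal C$ using at most $N$ checks $\sum_{i\in S_j}x_i\equiv c_j\pmod2$, with $c_j\in\{0,1\}$.

Suppose $P$ takes nonnegative integer values and has a nonempty zero set $\mathcal C'\subseteq\mathcal C$. The fidelity of $g=i\theta-\Lambda P$ tends to $|\mathcal C'|/|\mathcal C|$ as $\Lambda\to\infty$. At $\Lambda=N$ the error is $e^{-\Omega(N)}$, because the part of $e^g$ outside $\mathcal C'$ has norm at most $2^{N/2}e^{-N}$.

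*(a)* For $z\in\{0,1\}^N$, the function $w_j(x)=\sum_{i\in S_j}(x_i\oplus z_i)$ is affine in $x$, and check $j$ prescribes its parity. Let $h=\sqrt{(N/2)\ln(2N/\delta)}$.

For fixed $x$ and uniform $z$, Hoeffding's inequality gives $|w_j-|S_j|/2|\le h$ for all $j$ with probability at least $1-\delta$. Fix a $z$ for which this holds on at least a $1-\delta$ fraction of $\mathcal C$. Let $T_j$ consist of the integers within $h$ of $|S_j|/2$ that have the prescribed parity. Then

$$P=\sum_j\prod_{t\in T_j}(w_j-t)^2$$

has degree at most $2h+2$. It vanishes on that fraction of $\mathcal C$ and nowhere outside $\mathcal C$.

*(b)* Now put $w_j=c_j+\sum_{i\in S_j}x_i$ and $L=\lfloor\log_2N\rfloor+1$, and define

$$Q=\sum_j\sum_{t=1}^L(-2)^{t-1}\binom{w_j}t.$$

Expanding $(1-2)^{w_j}$ shows that the inner sum is congruent to $(1-(-1)^{w_j})/2$ modulo $2^L$. Thus $Q$ counts violated checks modulo $2^L>N$, and $x\in\mathcal C$ exactly when $2^L$ divides $Q(x)$.

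Since $|Q|\le4N(N+1)^L$, some value $v$ is taken on an $N^{-O(\log N)}$ fraction of $\mathcal C$. This value is never taken outside $\mathcal C$. Use $P=(Q-v)^2$, of degree at most $2L$.

In both cases Eq. (2) supplies the network. $\square$

## Appendix D: Lemma: An approximately Markov reference

Define $\lambda(x)=\mathrm{tr}(\rho A_xA_x^\dagger)$. By (5), these numbers are the cylinder probabilities of a measure on $\Sigma^{\mathbb N}$. The next lemma holds in both cases of Theorem 3. It combines merging of predictions [15] with the exterior-power argument of Ref. [12].

**Lemma D.** For all $n_1,n_2,\ell$,

$$\sum_{x\in\Sigma^{n_1},\,y\in\Sigma^\ell,\,z\in\Sigma^{n_2}}\Big|\lambda(xyz)-\frac{\lambda(xy)\lambda(yz)}{\lambda(y)}\Big|\le Ce^{-c\ell}.$$

Words with $\lambda(y)=0$ have $A_y=0$ and are omitted.

*Proof.* For Hermitian $Y$, let $\mu_Y$ be the signed measure with cylinder values $\mathrm{tr}(YA_xA_x^\dagger)$. These measures form a finite-dimensional space $\mathcal S$, which we equip with the total variation norm. Because $\rho>0$, every $\mu\in\mathcal S$ obeys $|\mu|\le C\|\mu\|\lambda$.

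The maps $L_y\mu=\mu(y\,\cdot)$ preserve $\mathcal S$ and satisfy $L_{yy'}=L_{y'}L_y$. Put

$$R_y\mu=L_y\mu-\frac{\mu(y)}{\lambda(y)}L_y\lambda.$$

Then $\sum_{y\in\Sigma^\ell}\|R_y\mu\|$ is the $L^1(\lambda)$ distance between $d\mu/d\lambda$ and its conditional expectation given the first $\ell$ cells. It tends to zero by martingale convergence.

Fix a Euclidean structure on $\mathcal S$. Let $t_1(y)\ge t_2(y)$ be the top singular values of $L_y$, with $t_2=0$ if $\dim\mathcal S=1$. Domination by $\lambda$ gives $t_1(y)\le C\lambda(y)$. Since $L_y-R_y$ has rank at most one, applying the preceding limit to a basis gives $\sum_yt_2(y)\to0$.

By Cauchy–Schwarz, $\beta_\ell=\sum_y\sqrt{t_1(y)t_2(y)}\to0$. This sequence is submultiplicative because $t_1t_2=\|\wedge^2L_y\|$. Therefore $\sum_yt_2(y)\le\beta_\ell\le Ce^{-c\ell}$.

The vector $\lambda(y)R_y\mu$ is the contraction of $L_y\lambda\wedge L_y\mu$ with the total-mass functional. Hence

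$$\|R_y\mu\|\le C\,\frac{t_1(y)t_2(y)}{\lambda(y)}\|\mu\|\le C't_2(y)\|\mu\|.$$

Take $\mu=L_x\lambda$, whose norm is $\lambda(x)$, and sum over $x$ and $y$. $\square$

## Appendix E: Theorem: The dichotomy

Let $\rho_0>0$ be the least eigenvalue of $\rho$. Writing (5) in components gives, uniformly in $Y$,

$$\sum_{y\in\Sigma^\ell}|\mathrm{tr}(YA_y)|^2=\big(1+O(e^{-c\ell})\big)\|\rho^{1/2}Y\|_F^2.\tag{7}$$

Cut the chain into segments $x_0,\dots,x_J$ of lengths between $\ell$ and $2\ell$. Here $\ell=\lceil C_0\log N\rceil$, with $C_0$ a sufficiently large constant.

*Case (i).* The sequence $\gamma_n=\sum_x\|\wedge^2A_x\|$ is submultiplicative, so it decays exponentially. For a segment $y$, let $\tilde A_y=A_yP_y$, where $P_y$ projects onto a top right singular vector. For any matrix $G$,

$$\sum_y\|G\tilde A_y\|_F^2\le\sum_y\|GA_y\|_F^2=\|G\|_F^2,\qquad\sum_y\|G(A_y-\tilde A_y)\|_F^2\le\gamma_{|y|}\|G\|_F^2.$$

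Replace the segments one at a time. The vector $\mathrm{tr}(XA_x)$ changes by $O(ne^{-c\ell})\|X\|_F$ in norm, while its norm is $\Omega(\|X\|_F)$ by (7).

Writing $\tilde A_y=|v_y\rangle\langle w_y|$, the new amplitude is

$$\langle w_{x_J}|X|v_{x_0}\rangle\prod_{j<J}\langle w_{x_j}|v_{x_{j+1}}\rangle.$$

Each factor depends on $O(\log N)$ qubits. Perturb its zero values slightly and take logarithms. The result is a polynomial of degree $O(\log N)$ with $\mathrm{poly}(N)$ monomials, so Eq. (2) applies.

*A bound for every boundary condition.* Let $\tilde\lambda$ be the Markov chain on segments with initial law $\lambda(x_0)$ and transitions $\lambda(x_jx_{j+1})/\lambda(x_j)$. Replacing one conditional law at a time, Lemma D gives $\|\lambda-\tilde\lambda\|_1=O(ne^{-c\ell})=o(1)$. With the odd-numbered segments as blocks, $\tilde\lambda$ is a reference with $k=\Omega(N/\log N)$.

Rescale $X=Y\rho^{1/2}$ so that $\|Y\|_F=1$. Put $M_x=\rho^{1/2}A_x/\sqrt{\lambda(x)}$, which has unit Frobenius norm. Then

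$$|\psi_X|=a\sqrt\lambda,\qquad a(x)=|\mathrm{tr}(YM_x)|/Z,$$

where $Z$ normalizes the state and $a=0$ off the support of $\lambda$. We have $Z\le1$, and $Z^2\ge\rho_0^2/2$ by (7). Thus $\|a\|_\infty=O(1)$.

Apply Theorem 1 with $\tilde\lambda$. Its last term is at most $\|a\|_\infty\|\lambda-\tilde\lambda\|_1^{1/2}=o(1)$.

Under either measure, $\|E_ba\|^2=\max_h\mathbb E[2ah-h^2]$, where $h$ ranges over functions of the spins outside $B_b$ with $0\le h\le\|a\|_\infty$. Changing the measure therefore changes this quantity by $o(1)$. With $E_b$ now taken under $\lambda$, we obtain, uniformly in $X$,

$$\sqrt{F_d(|\psi_X|)}\le\Big[\frac1k\sum_b\|E_ba\|_\lambda^2\Big]^{1/2}+O\Big(\big(d^2\log N/N\big)^{1/4}\Big)+o(1).\tag{8}$$

*Case (ii).* Write the configuration as $xyz$, where $y$ is block $b$. The word $x$ is nonempty. Resample $y$ to $y'$, and put $M=M_{xyz}$ and $M'=M_{xy'z}$. Since $\|a\|_\lambda=1$, $Z\le1$ and $|\mathrm{tr}\,YM|\le1$,

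$$1-\|E_ba\|_\lambda^2=\tfrac12\mathbb E\big(a(xyz)-a(xy'z)\big)^2\ge\tfrac18\mathbb E\big(|\mathrm{tr}\,YM|^2-|\mathrm{tr}\,YM'|^2\big)^2.$$

Average $Y$ over the unit sphere of $\mathbb C^{\kappa^2}$. The fourth moments of that sphere give

$$\mathbb E_Y\big[1-\|E_ba\|_\lambda^2\big]\ge\frac{1-\mathbb E|\mathrm{tr}(M'^\dagger M)|^2}{4\kappa^2(\kappa^2+1)}.\tag{9}$$

For any matrix $G$, Eq. (7) yields

$$\sum_y\lambda(xyz)|\mathrm{tr}(GM_{xyz})|^2=(1+o(1))\,\lambda(x)\lambda(z)\,\|M_zGM_x\|_F^2.$$

Summing over an orthonormal basis of matrices $G$ gives

$$\sum_y\lambda(xyz)=(1+o(1))\lambda(x)\lambda(z).\tag{10}$$

Divide the two equations and take $G=M'^\dagger$. This shows

$$\mathbb E|\mathrm{tr}(M'^\dagger M)|^2\le\mathbb E\,\tau_1(M_x)^2+o(1)\le1-\rho_0\sum_x\tau_2(A_x)^2+o(1).$$

We have $\sum_x\tau_1(A_x)^2\le\kappa$ and $\gamma_{|x|}\ge1$. By Cauchy–Schwarz, $\sum_x\tau_2(A_x)^2\ge1/\kappa$.

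The right side of (9) is thus bounded below by a positive constant, uniformly in $b$. Some $Y$ makes the bracket in (8) smaller than 1 by that constant. A sufficiently small $c_0$ completes the proof. $\square$

*Proof of Corollary 2.* By (6), $A_xA_x^\dagger$ commutes with two anticommuting unitaries, so none of its eigenvalues is simple. Hence

$$\gamma_n=\sum_x\tau_1(A_x)^2\ge\Big\|\sum_xA_xA_x^\dagger\Big\|=1.$$

For $W\in\{V,V',VV'\}$, write $WA_yW^\dagger=c_W(y)A_y$. The ring amplitude vanishes unless the full word has $c_V=c_{V'}=1$. With $R=A_zA_z^\dagger$,

$$\sum_yc_W(y)\lambda(xyz)=\mathrm{tr}\big[A_x^\dagger\rho A_x\,W\,\mathcal E^{|y|}(W^\dagger R)\big].$$

Conjugation by one of $V,V'$ negates $W^\dagger R$ and commutes with $\mathcal E$. The scalar limit in (5) must therefore vanish, and the sum is $O(e^{-c\ell})\lambda(x)\lambda(z)$.

By (10), each of the four values of $(c_V,c_{V'})$ has conditional probability $\frac14+o(1)$. Cauchy–Schwarz gives $(E_ba)^2\le(\frac14+o(1))E_b(a^2)$. Insert this in (8). $\square$

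## Appendix F: Theorem: Hardness in all local bases

*Proof of Theorem 4.* Use cells of $m=\lceil12\log_2N\rceil$ qubits. Let the $A^s$ be $N\times N$ matrices with independent complex Gaussian entries of variance $1/N$.

For a product unitary $U$ on one cell, put $A_U^s=\sum_{s'}U_{ss'}A^{s'}$. For unit vectors $v,w$, put $\xi_s=\sqrt N|\langle v|A_U^s|w\rangle|$. We claim that some realization satisfies, for all $U,v,w$ and with errors at most $1/N$,

$$\mathbb E_s\xi_s\approx\tfrac{\sqrt\pi}2,\quad\mathbb E_s\xi_s^2\approx1,\quad\mathbb E_s\xi_s^4\approx2,\quad\mathbb E_s\|A_U^sw\|^4\approx1+\tfrac1N.\tag{11}$$

Here $\mathbb E_s$ is the uniform average over cell configurations.

For fixed $U,v,w$, the $A_U^s$ are again independent Gaussian matrices, and the right sides of (11) are the exact means. All $\xi_s$ and $\|A_U^sw\|$ are at most $N$, except with probability $e^{-\Omega(N^2)}$. Truncating there and applying Hoeffding's inequality to $2^m\ge N^{12}$ terms gives accuracy $1/2N$, with failure probability $e^{-\Omega(N^2)}$.

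With probability at least $\frac12$ we also have $\sum_s\|A^s\|_F^2\le2^{m+1}N$. On that event the four averages are $\mathrm{poly}(N)$-Lipschitz in $(U,v,w)$. These variables have $O(N)$ real parameters, so a union bound over a net of size $e^{O(N\log N)}$ proves the claim.

Take $r=\lceil\frac\varepsilon4\log_2N\rceil$ chains of $k=\lfloor N/rm\rfloor$ cells. Let $f$ be the product of their amplitudes $\sqrt N\langle1|A^{s_1}\cdots A^{s_k}|1\rangle$. The bond dimension is at most $2^mN$. Put the unused qubits in a product state.

A local basis change replaces the tensor in each cell by some $A_U$. In the new basis, let $\lambda$ be uniform on the chains and equal to the Born distribution on the unused qubits.

Average over the cells from left to right using (11). Summing its second estimate over an orthonormal basis of vectors $v$ also gives $\mathbb E_s\|A_U^sw\|^2=1+O(1/N)$. Since $rk=o(N)$,

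$$\|f\|_\lambda^2=1+o(1),\qquad\mathbb E_\lambda|f|^4=O(2^r).$$

Let $B_b$ contain the $b$th cell of each chain. Given the other cells, the modulus of each chain amplitude is proportional to some $\xi_s$. The first two estimates in (11) therefore give $\|E_b|f|\|_\lambda^2=O((\pi/4)^r)$.

Normalize $f$ and take $a=\min(|f|,2^r)$. Since $|f|-a\le|f|^2/2^{r+2}$, the last term of (4) is $O(2^{-r/2})$. Theorem 1 gives

$$\sqrt{F_d}=O\Big((\pi/4)^{r/2}+2^r(d^2/k)^{1/4}+2^{-r/2}\Big).$$

Here $k=\Omega(N/\log^2N)$ and $d\le N^{1/2-\varepsilon}$, so all three terms are $N^{-\Omega(\varepsilon)}$, uniformly in the basis. $\square$

## References

[1] T. Wang, *Expressibility of neural quantum states: a Walsh-complexity perspective*, arXiv:2604.03294.

[2] N. Paul, K. Chen, J. K. Jiang, H. Zhao, and D. Luo, *Walshness: an intrinsic neural-network representability metric for quantum states*, arXiv:2610.00505.

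[3] Y. Aragonés-Soria, J. Åberg, C.-Y. Park, and M. J. Kastoryano, *Classical restrictions of generic matrix product states are quasi-locally Gibbsian*, J. Math. Phys. **62**, 093511 (2021).

[4] T.-H. Yang, M. Soleimanifar, T. Bergamaschi, and J. Preskill, *When can classical neural networks represent quantum states?*, arXiv:2410.23152.

[5] T. A. Kumar, Y. Zou, A.-R. Negari, R. G. Melko, and T. H. Hsieh, *Unlearnable phases of matter*, arXiv:2602.11262.

[6] C. Gotsman and N. Linial, Combinatorica **14**, 35 (1994).

[7] OpenAI, manuscript on the average sensitivity of polynomial threshold functions (2026); cited from memory.

[8] Y. Peres, *Noise stability of weighted majority*, arXiv:math/0412377.

[9] J. Aspnes, R. Beigel, M. Furst, and S. Rudich, Combinatorica **14**, 135 (1994).

[10] S. Toda, SIAM J. Comput. **20**, 865 (1991); R. Beigel and J. Tarui, Comput. Complexity **4**, 350 (1994).

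[11] J. I. Cirac, D. Pérez-García, N. Schuch, and F. Verstraete, Rev. Mod. Phys. **93**, 045003 (2021).

[12] T. Benoist, M. Fraas, Y. Pautrat, and C. Pellegrini, Probab. Theory Relat. Fields **174**, 307 (2019); H. Maassen and B. Kümmerer, *Purification of quantum trajectories* (2006).

[13] D. V. Else, I. Schwarz, S. D. Bartlett, and A. C. Doherty, Phys. Rev. Lett. **108**, 240505 (2012).

[14] J. Dehaene and B. De Moor, Phys. Rev. A **68**, 042318 (2003).

[15] D. Blackwell and L. Dubins, Ann. Math. Statist. **33**, 882 (1962).
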